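# Matching MLE for estimation of cost parameters in inverse optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse entropic optimal transport learns a cost function from matched data. The likelihood of an observed matching involves no nuisance parameters, but its normalizing constant is a permanent, or a tensor permanent when three or more populations are matched. Its maximizer, the matching MLE, was known to be consistent, and its limit law was left open. We prove that it is asymptotically normal and efficient for any number of populations and any bounded features. For arbitrary fixed populations, we also give a finite-sample expansion and show that an estimator computable by convex optimization lies within $O(1/n)$ of the matching MLE. For randomly sampled populations, asymptotic normality extends to unbounded features on arbitrary spaces. The main technical result is that the tuple probabilities of a Gibbs matching agree with the Sinkhorn plan up to $O(1/n)$. The proofs rest on exchanging one coordinate within a pair of matched tuples, which cancels the normalizing constant of the remaining matching.

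## 1 Introduction

Many data sets are matchings: workers are matched to jobs, images to captions, and items to ranks. Inverse optimal transport seeks the cost function that explains such data (Dupuy and Galichon, 2014; Li et al., 2019). It also gives one account of contrastive learning (Shi et al., 2023).

Consider $d\ge2$ populations $V_1,\dots,V_d$ with $n$ members each. A *matching* $\sigma$ is a set of $n$ tuples in $V=V_1\times\dots\times V_d$ that uses every member exactly once. Given features $h:V\to\mathbb R^K$, the basic model is
$$
\mathbb P_{\theta^\star}(\sigma)\propto\exp\Big(\sum_{x\in\sigma}\theta^{\star\top}h(x)\Big).\tag{1}
$$
It is used directly for learning to match and rank (Petterson et al., 2009), and it includes the Mallows models with Spearman's footrule and Spearman's rank correlation. It also arises when tuples are sampled independently from an entropic transport plan. Conditioning on the sampled populations then removes the unknown marginals and leaves exactly (1) (Sei and Yano, 2024).

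We study the estimation of $\theta^\star$ from one matching, and call the maximizer of (1) the *matching MLE*. Its theory is incomplete in three respects.

- **Limit law.** For sampled populations, Sei and Yano (2024) prove consistency and leave the limit law open. For permutations of a grid, Mukherjee and Tagami (2023) prove normality of the MLE at $\theta^\star=0$ only.
- **Finite samples.** These results are asymptotic and keep the number of features fixed. They also require the populations to be independent samples or regular grids.
- **Computation.** The likelihood is commonly replaced by a Sinkhorn relaxation. For $d\ge3$, the best guarantee we know for the relaxed log-likelihood has error $O(\log n)$ (Barvinok and Samorodnitsky, 2011). This is too coarse for inference, since the log-likelihood varies by only $O(1)$ across a confidence region.

This leads to our question:

*Is the matching MLE asymptotically normal and efficient, and can its accuracy be attained without computing permanents?*

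### 1.1 Main contributions

We answer both parts affirmatively.

- For every $d$ and every bounded cost, the tuple probabilities of (1) are within $O(1/n)$ of the Sinkhorn plan in normalized $\ell_2$ distance (Theorem 1). No smoothness or randomness of the cost is assumed. This also reduces the $O(\log n)$ error above to $O(1)$.
- For arbitrary populations, the matching MLE has error $O(\sqrt{K/n})$ and an explicit linear expansion. The Sinkhorn estimator is within $O(1/n)$ of it (Theorem 2). Both are asymptotically normal and efficient (Theorem 3).
- For sampled populations, we obtain the limit law under a moment condition alone, and prove semiparametric efficiency for bounded features (Theorem 4). This covers the setting in which Sei and Yano prove consistency. The result also holds for mini-batches whose size grows arbitrarily slowly.

### 1.2 Prior art

**Exponential families on permutations.** Mukherjee (2016) finds the leading term of the log-partition function for $d=2$. He proves consistency of an estimator based on that term and $\sqrt n$-consistency of a pseudo-likelihood estimator. Mukherjee and Tagami (2023) derive the limit law of the latter. Pseudo-likelihood removes nuisance terms by comparing two observations with their swapped version, a device also used by Liang and Qin (2000) and Sei and Yano (2024). We use the same swaps to analyze the full likelihood.

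**Permanents and scaling.** Sinkhorn scaling is used as an approximation to matching probabilities (Mena et al., 2020). For $d=2$, McCullagh (2014) gives a determinantal approximation to permanents of doubly stochastic matrices, and Ottolini and Starr (2026) prove a related conjecture of Pal for block-uniform matrices. Matching probabilities are ratios of permanents, so such formulas are closely tied to the case $d=2$ of Theorem 1. We know of no counterpart for $d\ge3$. Duan, Lyu and Powell (2026) connect Gibbs permutations with contingency tables and entropic transport.

**Sampled populations.** Harchaoui, Liu and Pal (2024) expand averages under (1) for two sampled populations, assuming a spectral gap and integrability conditions. Theirs is the closest result to Theorem 4. It describes a conditional mean, whereas the likelihood requires a conditional moment generating function. Our argument needs no spectral gap and allows any $d$. Andrade, Peyré and Poon (2024) prove finite-sample bounds for an $\ell_1$-regularized Sinkhorn estimator with two sampled populations.

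**Notation.** A function on a product set is *additive* if it has the form $\sum_i a_i(x_i)$. We write $\operatorname{osc}(c)=\max c-\min c$, and $\|\cdot\|$ is the Euclidean norm. On a finite product set $W$, let $\langle f,g\rangle_W$ be the average of $fg$, with norm $\|\cdot\|_W$. Let $\mathbb E_W[f\mid x_i]$ be the average of $f$ with coordinate $i$ held fixed. The orthogonal projection onto additive functions is
$$
\Pi_Wf=\sum_{i=1}^d\mathbb E_W[f\mid x_i]-(d-1)\langle f,1\rangle_W .
$$
Thus $\Pi_Wf=1$ exactly when $\mathbb E_W[f\mid x_i]\equiv1$ for every $i$.

## 2 Problem setup and estimators

### 2.1 Problem setup

**Gibbs matchings.** For a score $c:V\to\mathbb R$, that is, a negative cost, let
$$
Z(c)=\sum_\sigma\exp\Big(\sum_{x\in\sigma}c(x)\Big).
$$
The *Gibbs matching* selects $\sigma$ with probability proportional to its term in this sum. Its *tuple density* is
$$
\mu_c(x)=n^{d-1}\,\mathbb P(x\in\sigma).
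$$
Every member is used once, so $\Pi_V\mu_c=1$.

**Sinkhorn plans.** The entropic transport problem is
$$
\psi(c)=\max\big\{\langle c,p\rangle_V-\langle p,\log p\rangle_V:\ p\ge0,\ \Pi_Vp=1\big\}.
$$
Its unique maximizer $p_c$ is the *Sinkhorn density*. By the optimality conditions, $p_c$ is positive and $\log p_c-c$ is additive. The derivative of $\psi$ in direction $f$ is $\langle f,p_c\rangle_V$, and that of $\log Z$ is $n\langle f,\mu_c\rangle_V$. Adding an additive function to $c$ changes neither $\mu_c$ nor $p_c$.

### 2.2 The matching MLE and the Sinkhorn estimator

Let $T=\sum_{x\in\sigma}h(x)$ for the observed matching. The matching MLE $\widehat\theta$ and the Sinkhorn estimator $\widetilde\theta$ minimize, respectively,
$$
\mathcal L(\theta)=\log Z(\theta^\top h)-\theta^\top T,
\qquad
\widetilde{\mathcal L}(\theta)=n\,\psi(\theta^\top h)-\theta^\top T .
$$
Both losses are convex, and neither estimator is new. By duality, $\psi(c)$ is the minimum of $\log\langle e^{c-a},1\rangle_V+\langle a,1\rangle_V$ over additive $a$. Hence $\widetilde\theta$ solves a smooth convex program in $K+dn$ variables, whose objective has $n^d$ terms.

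## 3 Main results

Section 3.1 compares Gibbs matchings with Sinkhorn plans. Section 3.2 turns this comparison into a finite-sample guarantee, and Section 3.3 gives the limit laws.

### 3.1 Error of the Sinkhorn approximation

**Theorem 1.** *Let $\operatorname{osc}(c)\le B$. There is a constant $C=e^{O(d(1+B))}$, depending only on $d$ and $B$, such that for every $n$,*
$$
\|\mu_c-p_c\|_V\le\frac Cn
\qquad\text{and}\qquad
\big|\log Z(c)-(d-1)\log n!-n\psi(c)\big|\le CB .
$$

The proof is in Appendix A.

**Comparison with Barvinok and Samorodnitsky (2011).** Under the same boundedness assumption, they show that scaling approximates $Z(c)$ within a factor polynomial in $n$. Theorem 1 gives a constant factor. For inference, the first bound matters more, because it controls the gradient of the log-likelihood.

**Analysis via swapping and pinning.** The probability that two given tuples are both matched contains the partition function of all remaining members. Swapping a coordinate between the two tuples leaves this factor unchanged. It follows that $\mu_c$ is close to $p_c$ whenever two random tuples are nearly independent. Revealing a constant number of tuples makes their dependence a small fraction of the approximation error on smaller populations, up to $O(1/n)$. These two facts give a contracting recursion in $n$.

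### 3.2 Non-asymptotic expansion

Let $c^\star=\theta^{\star\top}h$ and $p^\star=p_{c^\star}$. Subtract from each coordinate of $h$ its projection onto additive functions under the inner product $\langle p^\star,fg\rangle_V$, and call the residual $u$. Define
$$
J=\langle p^\star,uu^\top\rangle_V,\qquad
\rho=\max_{x\in V}\|J^{-1/2}u(x)\|,\qquad
U=\sum_{x\in\sigma}J^{-1/2}u(x).
$$
We assume $J\succ0$. This says that no nonzero combination of the features is additive, which is necessary for identifiability. Note that $\rho\ge\sqrt K$. Lemma 7 shows that $\rho\le C\max_x\|h(x)\|/\sqrt{\lambda_{\min}(J)}$.

**Theorem 2.** *Let $\sigma$ follow (1), with $\operatorname{osc}(c^\star)\le B$. Fix $\delta\in(0,1)$ and set $\tau=K+\log(1/\delta)$. There is a constant $C$, depending only on $d$ and $B$, such that the following holds if $n\ge C\rho^2\tau$. With probability at least $1-\delta$, both estimators exist and are unique, and*
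$$
\|J^{1/2}(\widehat\theta-\theta^\star)\|\le C\sqrt{\frac\tau n},\qquad
\Big\|J^{1/2}(\widehat\theta-\theta^\star)-\frac Un\Big\|\le\frac{C\rho\tau}{n},\qquad
\|J^{1/2}(\widehat\theta-\widetilde\theta)\|\le\frac Cn .
$$

The proof is in Appendix B. The populations are arbitrary, and the number of features may grow with $n$. The bound on the distance between the two estimators does not depend on $K$.

### 3.3 Asymptotic normality and efficiency

In this section $d$ and $K$ are fixed and $n\to\infty$. We establish three limits:
$$
\begin{gathered}
\sqrt n\,J^{1/2}(\widehat\theta-\theta^\star)\xrightarrow{\rm d}\mathcal N(0,I_K),\qquad
\tfrac1nJ^{-1/2}\nabla^2\mathcal L(\widehat\theta)J^{-1/2}\xrightarrow{\rm p}I_K,\\
2\big(\mathcal L(\theta^\star)-\mathcal L(\widehat\theta)\big)\xrightarrow{\rm d}\chi^2_K .
\end{gathered}\tag{2}
$$
They justify Wald intervals and likelihood ratio tests based on a single matching.

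**Theorem 3 (fixed populations).** *Consider any sequence of problems (1) with $\operatorname{osc}(c^\star)$ bounded and $\rho=o(\sqrt n)$. Then (2) holds, and its first limit also holds for $\widetilde\theta$. Moreover, $U/\sqrt n\xrightarrow{\rm d}\mathcal N(0,I_K)$, and for each $s\in\mathbb R^K$,*
$$
\log\frac{\mathbb P_{\theta^\star+(nJ)^{-1/2}s}(\sigma)}{\mathbb P_{\theta^\star}(\sigma)}=\frac{s^\top U}{\sqrt n}-\frac{\|s\|^2}2+o(1).
$$
*The model is therefore locally asymptotically normal, and both estimators attain its information bound.*

**Mallows models.** Take $V_1=V_2=\{1/n,\dots,1\}$. Let $h$ be continuous on $[0,1]^2$, with no nonzero additive combination of its coordinates. Lemma 1 gives $v^\top Jv\ge C^{-1}\|(I-\Pi_V)v^\top h\|_V^2$. By convergence of Riemann sums, $\lambda_{\min}(J)$ stays bounded away from zero, so $\rho$ stays bounded. Theorem 3 thus gives normality of the MLE at every $\theta^\star$. This covers Spearman's footrule, $h=-|x_1-x_2|$, and Spearman's rank correlation, $h=-(x_1-x_2)^2$.

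**Sampled populations.** Now let $P$ be a distribution on a product of $d$ arbitrary measurable spaces, and let $Q$ be the product of its marginals. Suppose that
$$
\frac{dP}{dQ}=\exp(\theta^{\star\top}h-a)\tag{3}
$$
for a finite measurable additive function $a$. The marginals and $a$ are unknown. This is the form of an entropic transport plan, and it is the minimum information dependence model of Sei and Yano (2024).

We observe independent tuples $X^1,\dots,X^n\sim P$ and split them into batches of size $b$, where $b$ divides $n$. The coordinates in each batch form $d$ populations, which are matched by the observed tuples. Let $\mathcal L$ be the sum of the matching losses of the batches, and let $\widehat\theta$ minimize it. The choice $b=n$ gives the estimator of Sei and Yano.

Let $\mathcal A$ be the set of functions in $L^2(P)$ that are additive almost everywhere. It is closed by Lemma 5. In this setting, $u$ denotes the residual of $h$ after projection onto $\mathcal A$, and $J=\mathbb E_P[uu^\top]$.

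**Theorem 4 (sampled populations).** *Suppose $h\in L^2(P)$ and no nonzero combination of its coordinates is additive. Suppose also that, for some $\eta>0$, each of the $2K$ functions $f=\pm\eta h_k$ satisfies*
$$
\mathbb E_P\,e^{f-A}<\infty\quad\text{for some }A\in\mathcal A.\tag{4}
$$
*If $b\to\infty$, then (2) holds and*
$$
\sqrt n(\widehat\theta-\theta^\star)=\frac1{\sqrt n}\sum_{t=1}^nJ^{-1}u(X^t)+o_{\rm p}(1).
$$
*If $h$ is bounded, then $J^{-1}$ is the semiparametric efficiency bound in model (3).*

Theorems 3 and 4 are proved in Appendix C.

**Comparison with Sei and Yano (2024).** Their consistency theorem assumes Lipschitz features on metric spaces with polynomial covering numbers. Such features are bounded, so all of Theorem 4 applies. Condition (4) also holds if $h$ has an exponential moment, or if $\|h(x)\|\le\sum_ig_i(x_i)$ with square-integrable $g_i$. The latter case includes their three-way interaction $h=x_1x_2x_3$ with Gaussian marginals.

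**Small batches.** A batch has $(b!)^{d-1}$ matchings. Take $b=\lfloor\log\log n\rfloor$ and discard the incomplete batch. The loss and its gradient can then be evaluated exactly in $n^{1+o(1)}$ operations, and the limit law is unchanged.

## 4 Discussion

For bounded features, the matching MLE is asymptotically normal and efficient, and the Sinkhorn relaxation changes it only at order $1/n$. Three questions remain.

- **Weak regularization.** Our finite-sample constants are exponential in $dB$. Polynomial dependence on $B$ may be possible under geometric assumptions on the cost.
- **Forbidden tuples.** Our proofs need every swap to have positive probability. Sparse supports would require exchanges among more than two tuples.
- **Unbounded features.** Theorem 4 gives the limit law under (4), but we prove optimality of the variance only for bounded features.

## References

- F. Andrade, G. Peyré and C. Poon (2024). Sparsistency for inverse optimal transport. *ICLR*.
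- A. Barvinok and A. Samorodnitsky (2011). Computing the partition function for perfect matchings in a hypergraph. *Combinatorics, Probability and Computing*.
- G. Carlier (2022). On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM Journal on Optimization*.
- D. Duan, H. Lyu and W. Powell (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.
- A. Dupuy and A. Galichon (2014). Personality traits and the marriage market. *Journal of Political Economy*.
- Z. Harchaoui, L. Liu and S. Pal (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*.
- R. Li, X. Ye, H. Zhou and H. Zha (2019). Learning to match via inverse optimal transport. *JMLR*.
- K.-Y. Liang and J. Qin (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *JRSS B*.
- P. McCullagh (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation*.
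- G. Mena, E. Varol, A. Nejatbakhsh, E. Yemini and L. Paninski (2020). Sinkhorn permutation variational marginal inference. *AABI*.
- A. Montanari (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*.
- S. Mukherjee (2016). Estimation in exponential families on permutations. *Annals of Statistics*.
- S. Mukherjee and D. Tagami (2023). Inference on a class of exponential families on permutations. arXiv preprint.
- A. Ottolini and S. Starr (2026). Pal's permanent conjecture: proof for block uniform matrices. arXiv:2605.25274.
- J. Petterson, T. Caetano, J. McAuley and J. Yu (2009). Exponential family graph matching and ranking. *NeurIPS*.
- P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- T. Sei and K. Yano (2024). Minimum information dependence modeling. *Bernoulli*. arXiv:2206.06792.
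- L. Shi, G. Zhang, H. Zhen, J. Fan and J. Yan (2023). Understanding and generalizing contrastive learning from the inverse optimal transport perspective. *ICML*.
- A. Tikhomirov (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications*.

## A Analysis

This appendix proves Theorem 1. Fix $c$ with $\operatorname{osc}(c)\le B$, and set $\kappa=e^{(d+1)B}$.

A *market of size $m$* is a product $W\subseteq V$ whose $d$ factors each have $m$ members. Write $Z_W$, $\mu_W$ and $p_W$ for the objects of Section 2.1 when $c$ is restricted to $W$. For $x\in W$, let $W-x$ be the market obtained by deleting the $d$ members of $x$. Then
$$
\mu_W(x)=m^{d-1}e^{c(x)}\,Z_{W-x}/Z_W,\tag{5}
$$
with $Z_\emptyset=1$. Define $\operatorname{err}(W)=\|\mu_W-p_W\|_W$.

### A.1 Bounds and stability

The first two lemmas are elementary. Similar estimates are standard in the analysis of Sinkhorn's algorithm (e.g., Carlier, 2022).

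**Lemma 1.** *Both $\mu_W$ and $p_W$ take values in $[1/\kappa,\kappa]$.*

*Proof.* Fix $x,y\in W$. Replacing $y_i$ by $x_i$ for each $i$ maps the matchings of $W-x$ bijectively to those of $W-y$, and it changes at most $d$ tuples. Hence $Z_{W-x}\le e^{dB}Z_{W-y}$, and (5) gives $\max\mu_W\le\kappa\min\mu_W$.

Next write $p_W=\exp(c-\sum_ia_i)$. The marginal constraints give
$$
e^{a_i(x_i)}=\mathbb E_W\big[e^{c-\sum_{j\ne i}a_j}\mid x_i\big].
$$
So $\operatorname{osc}(a_i)\le B$, and $\max p_W\le\kappa\min p_W$. Both densities have average one, which proves the claim. ∎

**Lemma 2.** *If $\nu$ and $p_W$ take values in $[1/L,L]$, then*
$$
\|\nu-p_W\|_W\le L\,\|(I-\Pi_W)(\log\nu-c)\|_W+L^2\,\|\Pi_W\nu-1\|_W .
$$

*Proof.* Let $g=\log(\nu/p_W)$. Pointwise, $g\,(\nu-p_W)\ge(\nu-p_W)^2/L$ and $|g|\le L|\nu-p_W|$. Since $\Pi_Wp_W=1$,
$$
\tfrac1L\|\nu-p_W\|_W^2\le\langle(I-\Pi_W)g,\nu-p_W\rangle_W+\langle g,\Pi_W\nu-1\rangle_W .
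$$
Now apply Cauchy–Schwarz and use $(I-\Pi_W)g=(I-\Pi_W)(\log\nu-c)$. ∎

We apply this to a market $W$ of size $n-j$, taking $\nu$ to be the restriction of $p_V$. Then $\log\nu-c$ is additive. Passing from $V$ to $W$ removes at most a fraction $dj/n$ of each remaining slice, so $|\mathbb E_W[\nu\mid x_i]-1|\le d\kappa j/n$. Therefore $|\Pi_W\nu-1|\le2d^2\kappa j/n$, and
$$
\|p_V-p_W\|_W\le2d^2\kappa^3j/n.\tag{6}
$$

### A.2 Swapping within a pair

We measure the effect of revealing one tuple by
$$
\operatorname{sens}(W)^2=m^{-d}\sum_{x\in W}\mu_W(x)\,\|\mu_{W-x}-\mu_W\|_{W-x}^2 .
$$

**Lemma 3.** *If $W$ has size $m\ge3$, then $\operatorname{err}(W)\le\sqrt d\,\kappa^{5/2}\operatorname{sens}(W)$.*

*Proof.* Draw $(x,y)$ uniformly among pairs of tuples that differ in every coordinate. Set
$$
g=\log\mu_W-c,\qquad r(x,y)=\log\mu_{W-x}(y)-\log\mu_W(y).
$$
By Lemma 1, $|r(x,y)|\le\kappa|\mu_{W-x}(y)-\mu_W(y)|$ and $\mu_W(x)\ge1/\kappa$. Hence $\mathbb E\,r^2\le\kappa^3\operatorname{sens}(W)^2$.

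Applying (5) twice gives
$$
g(x)+g(y)+r(x,y)=\log Z_{W-x-y}+\text{constant}.
$$
Let $(x',y')$ result from exchanging the $i$-th coordinates of $x$ and $y$. This preserves both the market $W-x-y$ and the law of the pair. Define
$$
D_ig=g(x)+g(y)-g(x')-g(y').
$$
Then $D_ig=r(x',y')-r(x,y)$, and so
$$
\mathbb E(D_ig)^2\le4\kappa^3\operatorname{sens}(W)^2.\tag{7}
$$

We next compute the left side exactly. Let $g=\sum_{S\subseteq[d]}g_S$ be the Hoeffding decomposition under the uniform law on $W$. Thus $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

The pairs $(x_l,y_l)$ are independent across $l$. For a centered function $\varphi$,
$$
\mathbb E[\varphi(y_l)\mid x_l]=\omega\,\varphi(x_l),\qquad\omega=-\frac1{m-1}.
$$
Take $z,z'\in\{x,y,x',y'\}$. Then $\mathbb E[g_S(z)g_{S'}(z')]=0$ for $S\ne S'$. For $S=S'$, the expectation is $\omega^q\|g_S\|_W^2$, where $q$ counts the coordinates in $S$ at which $z$ and $z'$ differ. Expanding the square yields
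$$
\mathbb E(D_ig)^2=4\sum_{S\ni i}(1-\omega)(1-\omega^{|S|-1})\|g_S\|_W^2
\ \ge\ 3\sum_{S\ni i,\ |S|\ge2}\|g_S\|_W^2,
$$
because $-1/2\le\omega<0$. Summing over $i$ and using (7),
$$
6\,\|(I-\Pi_W)g\|_W^2\le4d\kappa^3\operatorname{sens}(W)^2 .
$$
Since $\Pi_W\mu_W=1$, Lemma 2 with $\nu=\mu_W$ finishes the proof. ∎

### A.3 Proof of Theorem 1

We use the principle that revealing a few variables reduces correlations (Montanari, 2008; Raghavendra and Tan, 2012). The usual argument bounds the accumulated correlations by a constant. Here we bound them by the error on a smaller market.

Let $\alpha_n$ be the supremum of $\operatorname{err}(V)$ over all markets of size $n$ and all scores with oscillation at most $B$. Set
$$
C_1=2^{d/2}\sqrt d\,\kappa^{5/2},\qquad C_2=4d^2\kappa^3,\qquad\ell=\lceil16C_1^2\rceil,
$$
and suppose $n\ge2\ell$.

**Step 1: an approximate martingale.** List the tuples of the Gibbs matching in uniformly random order as $X^1,\dots,X^n$. Let $\mathcal F_j$ be generated by the first $j$ of them, and put $W_j=V-X^1-\dots-X^j$. Given $\mathcal F_j$, the remaining tuples form a randomly ordered Gibbs matching of $W_j$. For $0\le j\le\ell$, define a function on $V$ by
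$$
N_j(y)=\big(\mu_{W_j}(y)-p_V(y)\big)\mathbf 1\{y\in W_j\}.
$$

Fix $j<\ell$ and $y\in W_j$, and let $m=n-j$. Compute $\mathbb P(X^{j+2}=y\mid\mathcal F_j)$ directly, and then by conditioning on $X^{j+1}$. Equating the two gives
$$
\mathbb E\big[\mu_{W_{j+1}}(y)\mathbf 1\{y\in W_{j+1}\}\mid\mathcal F_j\big]=(1-1/m)^d\mu_{W_j}(y).
$$
Each coordinate of $X^{j+1}$ is uniform, so $\mathbb P(y\notin W_{j+1}\mid\mathcal F_j)\le d/m$. Thus $\mathbb E[N_{j+1}(y)\mid\mathcal F_j]-N_j(y)$ is a difference of two numbers in $[0,d\kappa/m]$. For $y\notin W_j$, it is zero.

Consequently $N_j=M_j+R_j$, where $M_j$ is a martingale, $R_0=0$, and $|R_{j+1}-R_j|\le2d\kappa/n$ pointwise. Together with (6), this gives
$$
\|M_j\|_V\le\operatorname{err}(W_j)+C_2\ell/n\qquad(j\le\ell).\tag{8}
$$

**Step 2: a time with small sensitivity.** Martingale increments are orthogonal, so
$$
\sum_{j<\ell}\mathbb E\|M_{j+1}-M_j\|_V^2\le\mathbb E\|M_\ell\|_V^2\le(\alpha_{n-\ell}+C_2\ell/n)^2 .
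$$
Hence some deterministic $j<\ell$ satisfies
$$
\big(\mathbb E\|N_{j+1}-N_j\|_V^2\big)^{1/2}\le\frac{\alpha_{n-\ell}+C_2\ell/n}{\sqrt\ell}+\frac{C_2}n .
$$
On $W_{j+1}$ we have $N_{j+1}-N_j=\mu_{W_{j+1}}-\mu_{W_j}$. Moreover, $W_{j+1}$ contains at least a fraction $2^{-d}$ of the tuples of $V$. Therefore
$$
\mathbb E\operatorname{sens}(W_j)^2\le2^d\,\mathbb E\|N_{j+1}-N_j\|_V^2 .
$$

**Step 3: the recursion.** We have $\operatorname{err}(V)=\|M_0\|_V\le\mathbb E\|M_j\|_V$. By (8), Lemma 3 and Step 2,
$$
\operatorname{err}(V)\le C_1\Big(\frac{\alpha_{n-\ell}+C_2\ell/n}{\sqrt\ell}+\frac{C_2}n\Big)+\frac{C_2\ell}n
\le\frac{\alpha_{n-\ell}}4+\frac{2C_2\ell}n .
$$
Since $n\le2(n-\ell)$, it follows that
$$
n\alpha_n\le\tfrac12(n-\ell)\alpha_{n-\ell}+2C_2\ell .
$$
For $n<2\ell$, Lemma 1 gives $n\alpha_n\le2\ell\kappa$. By induction, $n\alpha_n\le4C_2\ell$ for every $n$. This is the first claim, with $C=4C_2\ell$.

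For the second claim, the function $t\mapsto\log Z(tc)-n\psi(tc)$ equals $(d-1)\log n!$ at $t=0$. Its derivative is $n\langle c-\min c,\mu_{tc}-p_{tc}\rangle_V$, which has absolute value at most $CB$ on $[0,1]$. ∎

## B Proofs for Section 3.2

Constants in this appendix depend only on $d$ and $B$, and $\kappa$ now denotes $e^{(d+1)(B+1)}$. Put
$$
\bar u=J^{-1/2}u,\qquad\Delta=J^{1/2}(\theta-\theta^\star),\qquad c_\Delta=c^\star+\Delta^\top\bar u,
$$
and write $\mu_\Delta$ and $p_\Delta$ for the two densities of $c_\Delta$.

The score $\theta^\top h$ differs from $c_\Delta$ by an additive function $a$. Such a function adds the same amount $n\langle a,1\rangle_V$ to $\log Z$, to $n\psi$, and to the total score of every matching. Hence
$$
\mathcal L(\theta)-\mathcal L(\theta^\star)=\Lambda(\Delta)-\Delta^\top U,\qquad
\widetilde{\mathcal L}(\theta)-\widetilde{\mathcal L}(\theta^\star)=\widetilde\Lambda(\Delta)-\Delta^\top U,\tag{9}
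$$
where $\Lambda(\Delta)=\log\mathbb E_{\theta^\star}e^{\Delta^\top U}$ and $\widetilde\Lambda(\Delta)=n(\psi(c_\Delta)-\psi(c^\star))$.

### B.1 Expansion of the gradients

**Lemma 4.** *If $\|\Delta\|\le1/(2\rho)$, then*
$$
\|\nabla\Lambda(\Delta)-\nabla\widetilde\Lambda(\Delta)\|\le C,\qquad
\|\nabla\widetilde\Lambda(\Delta)-n\Delta\|\le Cn\rho\|\Delta\|^2 .
$$
*On the same ball, $\widetilde\Lambda$ is $(n/\kappa^2)$-strongly convex.*

*Proof.* Let $w=\Delta^\top\bar u$. Then $|w|\le1/2$, so $\operatorname{osc}(c_\Delta)\le B+1$. The two gradients are $n\langle\bar u,\mu_\Delta\rangle_V$ and $n\langle\bar u,p_\Delta\rangle_V$. For a unit vector $v$, Lemma 1 gives $\|v^\top\bar u\|_V\le\sqrt\kappa$. The first bound now follows from Theorem 1.

For the second bound, take $\nu=p^\star(1+w)$. The definition of $u$ gives $\Pi_V\nu=1$ and $\langle\bar u,\nu\rangle_V=\Delta$. Up to an additive function, $\log\nu-c_\Delta$ equals $\log(1+w)-w$, which is at most $w^2$ in absolute value. Lemma 2 with $L=2\kappa$ yields
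$$
\|\nu-p_\Delta\|_V\le2\kappa\|w^2\|_V\le2\kappa^{3/2}\rho\|\Delta\|^2 .
$$
Taking the inner product with $v^\top\bar u$ proves the bound.

Finally, take $\Delta,\Delta'$ in the ball and let $g=\log(p_\Delta/p_{\Delta'})$. This is $(\Delta-\Delta')^\top\bar u$ plus an additive function, and $p_\Delta-p_{\Delta'}$ is orthogonal to additive functions. Thus
$$
(\Delta-\Delta')^\top\big(\nabla\widetilde\Lambda(\Delta)-\nabla\widetilde\Lambda(\Delta')\big)
=n\langle g,p_\Delta-p_{\Delta'}\rangle_V
\ge\frac n{\kappa^2}\langle p^\star,g^2\rangle_V
\ge\frac n{\kappa^2}\|\Delta-\Delta'\|^2 .
$$
This is the claimed strong convexity. ∎

Integrating along a ray shows that, on the same ball,
$$
\Big|\Lambda(\Delta)-\frac n2\|\Delta\|^2\Big|\le C\big(\|\Delta\|+n\rho\|\Delta\|^3\big).\tag{10}
$$

### B.2 Proof of Theorem 2

For a unit vector $v$, (10) and the sample size condition give $\Lambda(\sqrt{\tau/n}\,v)\le C\tau$. By Markov's inequality,
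$$
\mathbb P\big(v^\top U>(C+2)\sqrt{n\tau}\big)\le e^{-2\tau}.
$$
Take a union bound over a $1/2$-net of the sphere with at most $5^K$ points. It shows that $\|U\|\le C_3\sqrt{n\tau}$ with probability at least $1-\delta$. We work on this event.

Let $r=C_4\sqrt{\tau/n}$. Choose $C_4$ large, and then choose the constant in the sample size condition large enough that $\rho r$ is small. For $\|\Delta\|=r$, Lemma 4 gives
$$
\Delta^\top\big(\nabla\Lambda(\Delta)-U\big)\ge r\big(nr-C-Cn\rho r^2-C_3\sqrt{n\tau}\big)>0 .
$$
The same holds for $\widetilde\Lambda$. By convexity, both losses in (9) attain their minima, and all minimizers satisfy $\|\Delta\|<r$. This proves the first bound.

The minimizer $\widetilde\Delta$ is unique by strong convexity. If $\mathcal L$ had two minimizers, it would be constant on a segment. Being analytic, it would then be constant on a whole line, which contradicts $\|\Delta\|<r$. So $\widehat\Delta$ is also unique.

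The optimality conditions read $\nabla\Lambda(\widehat\Delta)=U=\nabla\widetilde\Lambda(\widetilde\Delta)$. Lemma 4 therefore gives
$$
\|n\widehat\Delta-U\|\le C(1+n\rho r^2)\le C'\rho\tau
$$
and
$$
\frac n{\kappa^2}\|\widehat\Delta-\widetilde\Delta\|\le\|\nabla\widetilde\Lambda(\widehat\Delta)-\nabla\Lambda(\widehat\Delta)\|\le C .
$$
These are the remaining two bounds. ∎

## C Proofs for Section 3.3

### C.1 Proof of Theorem 3

Fix $s\in\mathbb R^K$. Since $\rho=o(\sqrt n)$, (10) gives $\Lambda(s/\sqrt n)\to\|s\|^2/2$. Convergence of moment generating functions implies $U/\sqrt n\xrightarrow{\rm d}\mathcal N(0,I_K)$. Equation (9) now gives the likelihood ratio expansion, and Lemma 8 gives (2). The statement about $\widetilde\theta$ follows from the last bound of Theorem 2. ∎

### C.2 A conditional central limit theorem

Let $G$ be the group that permutes each of the $d$ coordinates separately within each batch. Let $\mathcal M$ be the $\sigma$-field of $G$-invariant events. Write $\mathcal M_2$ for this $\sigma$-field in the case of a single batch of two tuples. By (3), $P$ and $Q$ have the same null sets, so $G$ preserves null sets.

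A *swap kernel* is a bounded symmetric function $k(x,y)$ with $\mathbb E[k(X^1,X^2)\mid\mathcal M_2]=0$. Its *projection* is the centered function $x\mapsto\mathbb E\,k(x,X^2)$.

**Lemma 5.** *The space $\mathcal A$ is closed. Every $f\in\mathcal A^\perp$ is an $L^2(P)$ limit of projections of swap kernels.*

*Proof.* We first show that $f$ is additive if and only if $D_if=0$ almost everywhere under $Q\otimes Q$ for all $i$. Here $D_i$ is the swap difference from Lemma 3.

Necessity is immediate. For sufficiency, draw $x,y,z$ independently from $Q$. The tuples $(x_{\le i},y_{>i})$ and $(y_i,z_{-i})$ are independent with law $Q$. Applying $D_if=0$ to this pair gives
$$
f(x_{\le i},y_{>i})-f(x_{<i},y_{\ge i})=f(x_i,z_{-i})-f(y_i,z_{-i}).
$$
Sum over $i$ and fix a typical $(y,z)$ by Fubini's theorem. This expresses $f(x)$ as an additive function. The condition $D_if=0$ passes to almost everywhere limits, so $\mathcal A$ is closed.

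Now suppose $f$ is orthogonal to every projection, and let $F=f(X^1)+f(X^2)$. For any bounded symmetric $\varphi$, the function $k=\varphi-\mathbb E[\varphi\mid\mathcal M_2]$ is a swap kernel. Hence
$$
0=\mathbb E[Fk]=\mathbb E\big[(F-\mathbb E[F\mid\mathcal M_2])\,\varphi\big].
$$
Taking $\varphi$ to be the sign of $F-\mathbb E[F\mid\mathcal M_2]$ shows that $F$ is almost surely invariant under swaps. Thus $f\in\mathcal A$. The projections form a linear space, so their closure contains $\mathcal A^\perp$. ∎

The next proof uses the characteristic function form of Stein's method (Tikhomirov, 1980).

**Lemma 6.** *Let $f\in\mathcal A^\perp$, $\gamma=\mathbb E_Pf^2$ and $S=n^{-1/2}\sum_tf(X^t)$. If $b\to\infty$, then for every bounded continuous $\varphi$,*
$$
\mathbb E[\varphi(S)\mid\mathcal M]\to\mathbb E\,\varphi(\xi)\quad\text{in }L^1,\qquad\xi\sim\mathcal N(0,\gamma).
$$

*Proof.* It suffices to treat $\varphi(x)=e^{\mathrm isx}$. Fourier inversion and dominated convergence then cover smooth compactly supported $\varphi$, and tightness of $S$ covers the rest.

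Replacing $f$ by another centered function $f'$ changes $S$ by $\|f-f'\|_{L^2(P)}$ in $L^2$. By Lemma 5, we may therefore assume that $f$ is the projection of a swap kernel $k$.

Let $\operatorname{Av}$ denote the average over the $n(b-1)/2$ pairs $\{t,t'\}$ that share a batch. Put
$$
k_{tt'}=k(X^t,X^{t'}),\qquad F_{tt'}=f(X^t)+f(X^{t'}).
$$
The variables $k_{tt'}-F_{tt'}$ are bounded and have mean zero given either argument, so they are orthogonal across pairs. Since $\operatorname{Av}F_{tt'}=2S/\sqrt n$,
$$
S=\tfrac{\sqrt n}2\operatorname{Av}k_{tt'}+O_{L^2}(b^{-1/2}).\tag{11}
$$
The bounded kernel $k_{tt'}F_{tt'}$ has mean $2\gamma$. The same decomposition, applied after centering it, gives
$$
\operatorname{Av}(k_{tt'}F_{tt'})=2\gamma+O_{L^2}(n^{-1/2}).\tag{12}
$$

Let $H$ be any complex $\mathcal M$-measurable variable with $|H|\le1$. Condition on all tuples except $X^t$ and $X^{t'}$. Then $S-F_{tt'}/\sqrt n$ is fixed, and $H$ is invariant under swaps within the pair. Hence
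$$
\mathbb E\big[Hk_{tt'}e^{\mathrm is(S-F_{tt'}/\sqrt n)}\big]=0 .
$$
A Taylor expansion turns this into
$$
\mathbb E[Hk_{tt'}e^{\mathrm isS}]=\frac{\mathrm is}{\sqrt n}\,\mathbb E[Hk_{tt'}F_{tt'}e^{\mathrm isS}]+O(s^2/n).
$$
Average over pairs and use (11) and (12). For $\chi(s)=\mathbb E[He^{\mathrm isS}]$, we obtain
$$
\chi'(s)=-s\gamma\,\chi(s)+O(b^{-1/2}),
$$
uniformly over $H$ and over $s$ in bounded sets. Solving this equation gives $\chi(s)=e^{-\gamma s^2/2}\,\mathbb EH+O(b^{-1/2})$. Taking the supremum over $H$ proves convergence in $L^1$. ∎

### C.3 Proof of Theorem 4

**Step 1: the loss as a conditional moment generating function.** Let $\mathbf X=(X^1,\dots,X^n)$ and $T(\mathbf X)=\sum_th(X^t)$. The measure $Q^{\otimes n}$ is $G$-invariant, and so is the sample sum of any additive function. By (3), the conditional law given $\mathcal M$ therefore weights each $g\mathbf X$, $g\in G$, in proportion to $e^{\theta^{\star\top}T(g\mathbf X)}$.

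Up to a constant,
$$
\mathcal L(\theta)=\log\sum_{g\in G}e^{\theta^\top T(g\mathbf X)}-\theta^\top T(\mathbf X).
$$
Set $S_n=(nJ)^{-1/2}\sum_tu(X^t)$. Since $h-u$ is additive,
$$
\mathcal L\big(\theta^\star+(nJ)^{-1/2}s\big)-\mathcal L(\theta^\star)=\log\Phi_n(s)-s^\top S_n,
\qquad\Phi_n(s)=\mathbb E[e^{s^\top S_n}\mid\mathcal M].
$$
The ordinary central limit theorem gives $S_n\xrightarrow{\rm d}\mathcal N(0,I_K)$.

**Step 2: tightness of $\Phi_n(s)$.** Take $f=\pm\eta h_k$ and $A$ from (4), and let $w$ be $f-A$ minus its mean. Then $w\in L^2(P)$ and $\mathbb Ee^w<\infty$. For $0\le\varepsilon\le1/2$,
$$
\mathbb Ee^{\varepsilon w}\le1+\tfrac{\varepsilon^2}2\,\mathbb E\big[w^2\max(1,e^{w/2})\big]=1+O(\varepsilon^2).
$$
So for each fixed $\lambda>0$, the variable $\exp(\lambda n^{-1/2}\sum_tw(X^t))$ has bounded expectation for large $n$. Its conditional expectation given $\mathcal M$ is thus $O_{\rm p}(1)$.

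The function $\pm\eta u_k-w$ is centered and belongs to $\mathcal A$. Its normalized sample sum is therefore $\mathcal M$-measurable and $O_{\rm p}(1)$. It follows that
$$
\mathbb E\Big[\exp\Big(\pm\frac{\lambda\eta}{\sqrt n}\sum_tu_k(X^t)\Big)\Bigm|\mathcal M\Big]=O_{\rm p}(1).
$$
For fixed $s$ and large enough $\lambda$, the sum of these $2K$ exponentials dominates $e^{s^\top S_n}$. Hence $\Phi_n(s)=O_{\rm p}(1)$ for every $s$.

**Step 3: convergence.** For $R>0$,
$$
0\le\Phi_n(s)-\mathbb E\big[\min(e^{s^\top S_n},R)\mid\mathcal M\big]\le\Phi_n(2s)/R .
$$
Apply Lemma 6 with $f=s^\top J^{-1/2}u$ to the truncated term, and then let $R\to\infty$. This gives $\Phi_n(s)\xrightarrow{\rm p}e^{\|s\|^2/2}$. Lemma 8 now yields (2) and the linear expansion.

**Step 4: efficiency.** Suppose $h$ is bounded. The calculation for $p_W$ in Lemma 1 shows that $dP/dQ$ is bounded above and away from zero. Under $Q$, the summands of any member of $\mathcal A$ are independent and their sum is square integrable, so each summand is square integrable. Truncating them shows that bounded additive functions are dense in $\mathcal A$.

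For a bounded additive $A$ with values in $\mathbb R^K$, consider the family
$$
dP_s\propto e^{s^\top(h-A)}\,dP .
$$
It lies in model (3) with parameter $\theta^\star+s$. Its Fisher information at $s=0$ is $\operatorname{Cov}_P(h-A)$, which tends to $J$ as $A\to h-u$ in $L^2(P)$. By the convolution theorem, the asymptotic covariance of any regular estimator is at least $J^{-1}$.

The influence function $J^{-1}u$ of $\widehat\theta$ is orthogonal to additive functions and satisfies $\mathbb E_P[J^{-1}u\,h^\top]=I_K$. By Le Cam's third lemma, $\widehat\theta$ is regular, and it attains the bound. ∎

## D Auxiliary lemmas

**Lemma 7.** *In the setting of Section 3.2, $\max_x\|u(x)\|\le C\max_x\|h(x)\|$, where $C$ depends only on $d$ and $\operatorname{osc}(c^\star)$.*

*Proof.* Fix a unit vector $v$. Let $f=v^\top h$, and let $a=f-v^\top u$ be its weighted projection. Then $\langle p^\star,a^2\rangle_V\le\|f\|_\infty^2$, so $\|a\|_V\le\sqrt\kappa\|f\|_\infty$.

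Write $a=a_0+\sum_ia_i(x_i)$, with $a_0$ constant and each $a_i$ centered under the uniform law. By orthogonality, $|a_0|$ and $\|a-a_i\|_V$ are at most $\|a\|_V$. The normal equations give
$$
a_i(x_i)=\mathbb E_V\big[p^\star\,(f-(a-a_i))\mid x_i\big].
$$
Since $a-a_i$ does not depend on $x_i$, we get $|a_i|\le\|f\|_\infty+\kappa\|a\|_V$. Summing over $i$ proves the claim. ∎

**Lemma 8.** *Let $\Phi_n$ be possibly random moment generating functions, finite on all of $\mathbb R^K$. Suppose that $\Phi_n(s)\xrightarrow{\rm p}e^{\|s\|^2/2}$ for each $s$, and that $S_n\xrightarrow{\rm d}\mathcal N(0,I_K)$. With probability tending to one, $F_n(s)=\log\Phi_n(s)-s^\top S_n$ has a unique minimizer $\widehat s$. Moreover,*
$$
\widehat s=S_n+o_{\rm p}(1),\qquad\nabla^2F_n(\widehat s)\xrightarrow{\rm p}I_K,\qquad-2F_n(\widehat s)=\|S_n\|^2+o_{\rm p}(1).
$$

*Proof.* Every subsequence has a further subsequence along which, almost surely, $\Phi_n$ converges at all rational points. Each $\Phi_n$ is convex on $\mathbb R^K$ and extends to an entire function with $|\Phi_n(s+\mathrm it)|\le\Phi_n(s)$. Along this subsequence, the extensions are therefore locally uniformly bounded. By Montel's theorem and the identity theorem, they converge locally uniformly with all derivatives.

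Consequently $\log\Phi_n(s)-\|s\|^2/2$ and its first two derivatives tend to zero in probability, uniformly on every ball. Fix $\varepsilon>0$. Since $S_n$ is tight, the following holds with probability tending to one: $F_n$ is strictly convex on the ball of radius $\varepsilon$ about $S_n$, and its gradient points outward on the boundary. As $F_n$ is convex, it then has a unique global minimizer, which lies in this ball. This proves the first conclusion, and the other two follow from the same uniform convergence. ∎
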